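# Rank-Adaptive Mechanism Design for Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric on $\mathbb R^d$ can be learned from noisy distances bought from workers who choose their own effort. Aboutalebi's guarantee for this problem needs at least $d(d+1)/2$ workers, and its error bound grows at least quadratically in $d$. We give a sequential mechanism with the same incentive properties whose error adapts to the unknown rank $r$ of the metric. With $n\ge dr\,\mathrm{polylog}(d)$ workers of variance $\sigma^2$, its mean-square error is $O(\sigma^2dr/n)$ for every finite pool of points and every test distribution on pairs from the pool. There is no logarithmic factor in the error, and no assumption on the norm, conditioning or coherence of the metric. The result extends to unequal workers, other test distributions and approximately low-rank metrics. We prove that the error is optimal up to a constant in the worst case, and that sequential assignment is necessary with so few workers.

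## 1 Introduction

Clustering and nearest-neighbor methods depend on the distance they are given. Since the work of Xing et al. [20], a standard way to choose this distance is to learn a positive semidefinite (PSD) matrix $M$ and to use $x^TMx$ as the squared length of a difference $x$. When the training distances come from a crowd, the learner must also pay for effort that it cannot observe.

Cai, Daskalakis and Papadimitriou [7] showed how to buy effort at cost, in dominant strategies, for regression. Aboutalebi [1] carried their payments over to metric learning. His main theorem [1, Theorem 2] bounds error plus payments independently of the unknown metric. It requires the assigned pairs to determine all $D=d(d+1)/2$ entries of the matrix, and it gains nothing when the metric has low rank.

The statistical literature exploits low rank under further assumptions. The results in [6, 8, 21] use Gaussian or sub-Gaussian measurement directions, which a given pool need not contain. The bounds in [14] allow general measurement sets, but depend on their geometry and on the size of the unknown matrix. Noisy matrix completion [15] pays for the largest entry and for a logarithm. The closest algorithms query entries adaptively [2, 3, 16, 18]. They measure error in fixed matrix norms and are allowed a probability of failure. This does not control the objective of [1], which is an expectation under an arbitrary test distribution with no bound on the metric.

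Our goal is to obtain the low-rank rate without such assumptions. For any prescribed efforts $\hat e_i$, we keep the incentive guarantees of [1] and bound the objective by

$$
C\,\frac{\kappa\,d\,r}{W}+\alpha\sum_i\hat e_i .
$$

Here $W$ is the sum of the workers' inverse variances after setting aside the most precise few, and $\alpha$ is the weight on payments. The factor $\kappa$ is at most $1$ when test pairs come from the pool. For equally precise workers, the error term is at most $O(r/d)$ times that of [1] on every instance, even if [1] uses its best assignment. The number of workers needed falls from order $d^2$ to $dr\,\mathrm{polylog}(d)$. To our knowledge the error bound is also new for non-strategic workers.

We change two things in [1]: later pairs may depend on earlier labels, and we use a different estimator. Each worker still labels at most one pair.

### 1.1 Outline

Section 2 gives the model and the earlier bound. Section 3 describes the payments and the assignment of pairs. Section 4 builds the estimator and proves the main result, Theorem 2. Section 5 gives lower bounds, and Section 6 concludes. All constants in $O(\cdot)$ are absolute, and eigenvalues are listed in decreasing order.

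## 2 Metric Learning with Strategic Workers

Let $d\ge2$, let $T\subset\mathbb R^d$ be a finite pool, and let $X=T-T$ be its set of differences. The unknown metric is $M^*\succeq0$, and we write $\mu(x)=x^TM^*x$. There are $n$ workers. If worker $i$ receives a pair with difference $x$ and exerts effort $e_i\ge0$, she returns

$$
y_i=\mu(x)+\sigma_i(e_i)\xi_i ,
$$

where the $\xi_i$ are independent standard Gaussians. Labels are thus squared distances, as in the proofs of [1]. Each $\sigma_i$ is known, positive and convex, with negative derivative. A worker's utility is her payment $p_i$ minus $e_i$. The test difference $\bar x$ has a known distribution $F$ with finite fourth moments.

**Definition 1 (Sequential mechanism).** *A mechanism commits to payments and hands out pairs in stages, at most one pair per worker. Each stage may depend on earlier labels. Unassigned workers neither work nor are paid. The mechanism outputs $\hat M\succeq0$, and its objective, for a given $\alpha>0$, is*

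$$
\mathbb E\big(\bar x^T\hat M\bar x-\bar x^TM^*\bar x\big)^2+\alpha\,\mathbb E\sum_ip_i . \tag{2.1}
$$

For a one-stage assignment $(x_i)$, put $\mathcal V=\sum_i\mathrm{vec}(x_ix_i^T)\,\mathrm{vec}(x_ix_i^T)^T$. Theorem 2 of [1] assumes that $\mathcal V$ has rank $D$. When all variances equal $\sigma^2$, its bound on (2.1) is

$$
\frac{4\,\mathbb E\|\bar x\|^4}{\lambda_D(\mathcal V)}\,\sigma^2D+\alpha\sum_i\hat e_i . \tag{2.2}
$$

Our bound uses the following two quantities.

**Definition 2 (Transfer factor).** *Let $\kappa$ be the least total mass of a nonnegative measure $\nu$ on $X$ such that $\mathbb E(\bar x^TH\bar x)^2\le\sum_x\nu(x)(x^THx)^2$ for all symmetric $H$.*

If $F$ is supported on $X$, then $\kappa\le1$. For any assignment allowed in (2.2), placing mass $\mathbb E\|\bar x\|^4/\lambda_D(\mathcal V)$ on each $x_i$ gives a feasible $\nu$. Hence $\kappa$ is finite whenever (2.2) applies, and

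$$
\text{the error term of (2.2) is at least }4\kappa\sigma^2D/n. \tag{2.3}
$$

It can be much larger. If $F$ is supported on the edges of a regular simplex $T$, then $\lambda_D(\mathcal V)\le\operatorname{tr}\mathcal V/D$ shows that it is at least $4\sigma^2D^2/n$.

**Definition 3 (Effective rank).** *For $W>0$, let $r_W(M^*)$ be the least integer $r\ge1$ such that $M^*=M_1+M_2$ with $M_1,M_2\succeq0$, $\operatorname{rank}M_1\le r$, and $x^TM_2x\le r\sqrt{d/W}$ for all $x\in X$.*

Always $r_W(M^*)\le\max\{1,\operatorname{rank}M^*\}$.

## 3 Our Mechanism

### 3.1 Incentives

**Definition 4.** *The efforts $(\hat e_i)$ form a* unique dominant strategy equilibrium (UDSE) *if $\hat e_i$ is the unique maximizer of worker $i$'s expected utility whenever she is assigned a pair, for every $M^*$, every history and all efforts of the others. The equilibrium is* individually rational *if every expected utility at it is nonnegative.*

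### 3.2 Our Payment Commitments

We always give a pair to a group of at least two workers at once. Each member $i$ is compared with another member $i'$ and is paid

$$
p_i=\hat e_i+\gamma_i\Big(\sigma_i(\hat e_i)^2+\sigma_{i'}(\hat e_{i'})^2-(y_i-y_{i'})^2\Big),\qquad
\gamma_i=\frac{-1}{2\sigma_i(\hat e_i)\sigma_i'(\hat e_i)} . \tag{3.1}
$$

This is the quadratic payment of [7], applied within a group.

**Theorem 1.** *Under (3.1), the efforts $(\hat e_i)$ form an individually rational UDSE at which every worker has expected utility zero.*

*Proof.* Condition on the history before the group is assigned. Since $\mu(x)$ cancels in $y_i-y_{i'}$, the expected utility of effort $e$ is $-\gamma_i\sigma_i(e)^2-e$ plus terms independent of $e$. This function is strictly concave, and its derivative vanishes at $\hat e_i$. At the prescribed efforts, the bracket in (3.1) has mean zero. □

From now on the workers exert these efforts. We call $\sigma_i(\hat e_i)^{-2}$ the *precision* of worker $i$. A *probe* of $(x,x')\in X^2$ with precision $w$ returns $x^TM^*x'$ plus fresh $N(0,1/w)$ noise.

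**Lemma 1.** *Suppose that deleting the $8q$ most precise workers leaves total precision at least $W>0$. Then groups of at least two workers can simulate any algorithm that always makes at most $q$ probes, of total precision at most $W/4$.*

*Proof.* If $x=z_1-z_2$ and $x'=z_3-z_4$, then

$$
2x^TM^*x'=\mu(z_1-z_4)+\mu(z_2-z_3)-\mu(z_1-z_3)-\mu(z_2-z_4).
$$

So a probe of precision $w$ needs four squared distances, each with variance $1/w$. For each of them, add unused workers to a group until it has at least two members and total precision at least $w$. Take the precision-weighted mean of the labels, and add independent Gaussian noise to make its variance exactly $1/w$.

Without its last two members, a group has precision less than $w$. If the workers ran out, deleting at most $8q$ of them would therefore leave precision less than $W$, a contradiction. □

### 3.3 Choosing the Task Assignment

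Until Theorem 2 we work in the following normalized setting.

**(N)** $F$ is supported on $X$. The algorithm knows an integer $\bar r\le d$. For some unknown integer $1\le r\le\bar r$, we have $M^*=M_1+M_2$ with $M_1,M_2\succeq0$, $\operatorname{rank}M_1\le r$, and $x^TM_2x\le r$ on $X$.

The aim is mean-square error $O(r)$ from probes of total precision $O(d)$. We use two published results, both with polynomial-time constructions.

**Fact 1** ([4, Theorem 3.6]). *There are $u_1,\dots,u_k\in X$, with $k=3d$ and repetitions allowed, such that every $x\in X$ equals $\sum_ic_iu_i$ for some $c$ with $\|c\|_2\le1$.*

Let $U$ have columns $u_i$ and put $c(x)=U^+x$. The map $c$ is linear, and on $X$ we have $x=Uc(x)$ and $\|c(x)\|\le1$.

**Fact 2** ([5], dual set spectral sparsification). *Let $v_1,\dots,v_m\in\mathbb R^s$ and $v'_1,\dots,v'_m\in\mathbb R^{s'}$ satisfy $\sum v_iv_i^T=I$ and $\sum v'_iv_i'^T=I$. For $s<q\le m$ there are weights $\omega_i\ge0$, at most $q$ of them nonzero, such that*

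$$
\sum\omega_iv_iv_i^T\succeq\big(1-\sqrt{s/q}\big)^2I,\qquad
\sum\omega_iv'_iv_i'^T\preceq\big(1+\sqrt{s'/q}\big)^2I .
$$

We look for a short list $Z$ of differences, called *anchors*, whose small combinations approximate most test differences in the metric $M^*$. View $Z$ as a matrix and put $G_Z=Z^TM^*Z$. For $\beta>0$ define

$$
p_\beta(x\mid Z)=\beta+\min_a\big\{\mu(x-Za)+\beta\|a\|^2\big\}. \tag{3.2}
$$

This is the Schur complement of the $Z$ block in $G_{(Z,x)}+\beta I$. It does not increase when $Z$ is extended, and $p_\beta/\beta$ at most doubles when $\beta$ is halved. We select anchors greedily while lowering $\beta$. Lowering a ridge parameter in stages is familiar from leverage score sampling [19], and determinant arguments for greedy selection appear in [11].

Let $L=\lceil\log_2d\rceil$, and let $b=2^{j_0}$ be the least power of two that is at least $\max\{24\bar r,L^2\}$. Put $J=2L+10$ and $N=dbL$. Since $L^2\le2d$,

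$$
b<48d,\qquad J\ge2j_0,\qquad 32d\le2^{J/2}\le64d .
$$

Draw $x_1,\dots,x_N$ independently from $F$. Let $N_j=N$ for $j\ge j_0$, and $N_j=\min\{N,5^j\}$ for $j<j_0$. The *candidates* of round $j$ are $x_1,\dots,x_{N_j}$, together with $u_1,\dots,u_k$ if $j\ge j_0$.

In round $j$ we put $\beta=2^j$. To *measure* an anchor, we probe it against itself, the earlier anchors, and $u_1,\dots,u_k$. Each of these probes has precision $K/\beta$, where $K$ is a large constant. The probes among anchors give an estimate $\hat G_Z$. The others give an estimate of $Z^TM^*U$, which we multiply by $c(x)$ to obtain an estimate $\hat g(x)$ of $g(x)=Z^TM^*x$. Given a probe $\hat\mu(x)$ of $(x,x)$, put

$$
\hat a(x)=(\hat G_Z+\beta I)^+\hat g(x),\qquad
\hat p(x\mid Z)=\beta+\hat\mu(x)-\hat g(x)^T\hat a(x),
$$

$$
h(x,x')=\hat a(x)^T\hat g(x')+\hat g(x)^T\hat a(x')-\hat a(x)^T\hat G_Z\hat a(x'). \tag{3.3}
$$

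The map $\hat a$ is linear and $h$ is bilinear. Neither uses $\hat\mu$.

**Algorithm 1 (Anchor search).** Start with $Z$ empty and $s=1$. For $j=J,J-1,\dots,0$:

1. If $s>\min\{\beta,b\}$, stop. Otherwise *start* the round: probe $(x,x)$ for every candidate with precision $K\beta^{-3/2}$, and measure the current anchors afresh.
2. Repeat $3s$ times: append the candidate with the largest $\hat p(x\mid Z)$ to $Z$, and measure it. Repetitions are allowed.
3. If $\lambda_{s+1}(\hat G_Z)>\beta/2$, double $s$. In that case stop if $s>\min\{\beta,b\}$, and otherwise return to step 2.
4. *Complete* the round by recording $Z_j=Z$, $\hat a_j=\hat a$ and $h_j=h$. If $|Z|>4s$, prune $Z$ as follows. Let the columns of $V$ be the top $s$ orthonormal eigenvectors of $\hat G_Z$. Apply Fact 2, with $q=4s$, to the rows of $V$ and the standard basis of $\mathbb R^{|Z|}$. Keep the anchors of nonzero weight.

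Step 2 always begins with $|Z|\le4s$ and ends with $|Z|\le7s\le7\beta$.

For the analysis, draw the noise of each round in advance. It consists of a symmetric $7\beta\times7\beta$ array $E$ and a $7\beta\times k$ array $E'$, both indexed by positions in the anchor list, and one diagonal variable for each candidate. Also draw a diagonal variable for the test point $\bar x$. Let $\mathcal E_j$ be the event that $\|E\|$, $\|E'c(x)\|$ and the absolute diagonal noise of $x$ are all at most $\beta/6$, for every candidate $x$ and for $x=\bar x$.

**Lemma 2.** *For every constant $A$, a sufficiently large constant $K$ ensures $\Pr(\mathcal E_j^c)\le\delta_j:=\exp(-A2^{j/2})$ for all $j$. Algorithm 1 always makes $O(dbL^2)$ probes, of total precision $O(d)$.*

*Proof.* Using a $1/4$-net of the unit sphere and Gaussian tails, each of the bounds on $\|E\|$ and $\|E'c(x)\|$ fails with probability at most $2\cdot9^{7\beta}e^{-K\beta/576}$. Each diagonal bound fails with probability at most $2e^{-K\sqrt\beta/72}$. The logarithm of the number of candidates is $O(L)$ for $j\ge j_0$ and $O(j+1)$ for $j<j_0$. In both cases it is $O(\sqrt\beta)$, so a union bound proves the first claim.

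Each round makes $O(N+db)$ probes. The diagonal probes have total precision at most

$$
K(N+k)\sum_{j\ge j_0}2^{-3j/2}+K\sum_{j<j_0}5^j2^{-3j/2}=O(dL/\sqrt b+b)=O(d).
$$

Let $j'$ be the last round started. Since $s$ never decreases, every round has at most $7\min\{2^{j'},b\}$ anchors. Their probes have total precision $O(d2^{j'})\sum_{j\ge j'}2^{-j}=O(d)$. □

Let $s^*$ be the least power of two that is at least $24r$. Then $s^*\le b$ and $s^*<48r$. Put $\Gamma=9\cdot2^{17}$.

**Lemma 3.** *Suppose that $\mathcal E_J,\dots,\mathcal E_j$ hold.*

*(a) Throughout these rounds $s\le s^*$. In particular, round $j$ is completed if $2^j\ge s^*$.*

*(b) If round $j\le j_0$ is completed, then all its candidates $x,x'$ satisfy*

$$
\mu\big(x-Z_j\hat a_j(x)\big)+\beta\|\hat a_j(x)\|^2\le\Gamma\beta,\qquad
|h_j(x,x')-x^TM^*x'|\le\Gamma\beta . \tag{3.4}
$$

*For $j=J$, the same inequalities hold with $162\sqrt b$ in place of $\Gamma$.*

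*Both parts remain true if $\bar x$ is added to the candidates of every round.*

*Proof.* (a) Suppose that step 3 is reached with $s=s^*$, so that $\beta\ge s^*$. The matrix $G_Z$ is a PSD matrix of rank at most $r$ plus a PSD matrix of trace at most $7sr$. By Weyl's inequality,

$$
\lambda_{s+1}(G_Z)\le\frac{7sr}{s-r}\le8r\le\beta/3 .
$$

Since $\|E\|\le\beta/6$, the value of $s$ is not doubled.

(b) We proceed in four steps.

*Effect of the noise.* At every stage, and for every candidate $x$, the estimate of $G_{(Z,x)}$ has error at most $\beta/2$ in operator norm. After adding $\beta I$, it lies between $\frac12$ and $\frac32$ times $G_{(Z,x)}+\beta I$. Minimizing over vectors $(-a,1)$ gives $\frac12p_\beta\le\hat p\le\frac32p_\beta$ and

$$
\beta+\mu\big(x-Z\hat a(x)\big)+\beta\|\hat a(x)\|^2\le3p_\beta(x\mid Z). \tag{3.5}
$$

*Greedy selection.* Consider the last execution of step 2 in a completed round. Let $P_t$ be the maximum of $p_\beta$ over the candidates after $t$ of its $3s$ additions. Let $S$ be the $3s\times3s$ Schur complement of the older anchors in the final matrix $G_Z+\beta I$. The $t$-th selected anchor has $p_\beta\ge P_{t-1}/3$, so

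$$
\det S\ge27^{-s}\prod_{t=1}^{3s}P_{t-1}. \tag{3.6}
$$

The test in step 3 gives $\lambda_{s+1}(G_Z)\le\beta$. As $S$ is dominated by a principal submatrix of $G_Z+\beta I$, its last $2s$ eigenvalues are at most $2\beta$.

We bound the first $s$ eigenvalues in two ways. Eliminating the first $t-1$ coordinates of $S$ subtracts a matrix of rank $t-1$ and leaves a PSD matrix with diagonal at most $P_{t-1}$. Hence $\lambda_t(S)\le3sP_{t-1}$. Substituting in (3.6) and cancelling $\prod_{t\le s}P_{t-1}$ gives $P_{3s}^2\le324s\beta^2$.

Alternatively, the product of the first $s$ eigenvalues is at most $(\operatorname{tr}S/s)^s\le(3P_0)^s$, which gives $P_{3s}^3\le324P_0\beta^2$. Since $P_{3s}\ge\beta$, the two bounds yield

$$
P_{3s}/\beta\le18\sqrt{\min\{s,\,P_0/\beta\}}. \tag{3.7}
$$

*Pruning.* In step 4 every weight is at most $(1+\sqrt{7/4})^2<6$. The retained rows of $V$ therefore satisfy $\sum v_iv_i^T\succeq I/25$. For any $a$, there is then an $a'$ supported on the retained anchors with $V^Ta'=V^Ta$ and $\|a'\|\le5\|a\|$.

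On the kernel of $V^T$, the quadratic form of $G_Z$ is at most $\beta\|\cdot\|^2$. Thus $\mu(Z(a-a'))\le36\beta\|a\|^2$, and

$$
\mu(x-Za')+\beta\|a'\|^2\le2\mu(x-Za)+97\beta\|a\|^2 .
$$

So pruning multiplies $p_\beta$ by at most $97$.

*Iteration.* Let $\pi_j$ be the maximum of $p_\beta(x\mid Z_j)/\beta$ over the candidates of round $j$. The candidate sets shrink as $j$ decreases, so (3.7) gives

$$
\pi_J\le18\sqrt b,\qquad \pi_{j}\le18\sqrt{194\,\pi_{j+1}}\le2^8\sqrt{\pi_{j+1}} .
$$

By induction, $\pi_j\le2^{16}b^{2^{-(J-j)}}$. For $j\le j_0$ this is at most $2^{16}b^{1/b}\le2^{17}$. The first inequality of (3.4) now follows from (3.5).

For the second, put $a=\hat a_j(x)$ and $a'=\hat a_j(x')$. Without noise in $\hat g$ and $\hat G_Z$, expression (3.3) would equal $x^TM^*x'-(x-Z_ja)^TM^*(x'-Z_ja')$. By (3.5) and Cauchy–Schwarz, the error of $h_j$ is at most

$$
3\pi_j\beta+\sqrt{3\pi_j}\,\beta+\tfrac32\pi_j\beta\le9\pi_j\beta . \qquad\square
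$$

## 4 Metric Learning Algorithm

Two difficulties remain. The anchors may miss rare test points, on which the error could be arbitrarily large. On the other points, (3.4) gives squared error only of order $r^2$. We first construct three coarse predictors that limit the damage on rare points. We then reduce $r^2$ to $r$ and combine the predictors.

### 4.1 Coarse Predictors

The first predictor is a safeguarded form of pivoted Cholesky factorization, whose sensitivity to perturbations is studied in [13].

**Lemma 4.** *With $O(d\bar r)$ probes of precision $1/\bar r$, one can construct $f^{(1)}$ such that $\mathbb E(f^{(1)}(x)-\mu(x))^4\le e^{C_0d}$ for every $x\in X$, where $C_0$ is an absolute constant.*

*Proof.* Let $\hat H$ be the symmetric $k\times k$ matrix of probes of the pairs $(u_i,u_{i'})$, with entries read only when needed. Put $H=U^TM_1U$, $\eta=\max|\hat H_{ii'}-H_{ii'}|$ and $\theta=9^{\bar r}\eta$. By (N), $\mathbb E\eta^4$ is bounded by a polynomial in $d$.

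Run symmetric Gaussian elimination on $\hat H$, pivoting on the largest diagonal entry $p$ of the current residual $S$. Stop when $p\le0$, when an entry of the pivot row exceeds $2p$ in absolute value, or when $\bar r$ eliminations have been made. This reads the diagonal and at most $\bar r+1$ rows, and these determine $\hat H-S$.

All multipliers have absolute value at most $2$. Hence $S_{ii'}=v_i^T\hat Hv_{i'}$ for vectors with $\|v_i\|_1\le3^{\bar r}$. So $S$ is entrywise within $\theta$ of the PSD matrix $(v_i^THv_{i'})$, and $|S_{ii'}|\le p+2\theta$. In the first two stopping cases it follows that $p\le2\theta$.

In the third case, take the $\bar r$ earlier pivot vectors and the current one. Their Gram matrix under $\hat H$ is diagonal, with entries at least $p$. Their Gram matrix under $H$ is singular. Hence $p\le(\bar r+1)\theta$.

In every case, $f^{(1)}(x)=c(x)^T(\hat H-S)c(x)$ has error at most $k(\bar r+4)\theta+r$. □

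If round $J$ is completed, put $f^{(2)}(x)=h_J(x,x)$.

If round $j_0$ is completed, draw $db$ independent uniform pairs $(i,i')\in[k]^2$. Probe each $(u_i,u_{i'})$ with precision $1/(bL)$, obtaining $y_{ii'}$, and form

$$
h_{j_0}(x,x)+\frac{k^2}{db}\sum_{(i,i')\text{ drawn}}c_i(x)c_{i'}(x)\big(y_{ii'}-h_{j_0}(u_i,u_{i'})\big). \tag{4.1}
$$

Let $f^{(3)}(x)$ be the median of $8L+1$ independent copies of (4.1). This takes $O(dbL)$ probes, of total precision $O(d)$.

We give the three predictors the *tolerances*

$$
t^{(1)}=e^{C_0d},\qquad t^{(2)}=C_1d^4,\qquad t^{(3)}=14\Gamma\sqrt{db}.
$$

Take $C_1$ and then $C_0$ large, so that in particular $t^{(1)}\ge2t^{(2)}\ge4t^{(3)}$. These choices do not depend on $K$. Then take $A=\max\{8,C_0\}$ in Lemma 2. Call a predictor *accurate* if it has been constructed and its error at $\bar x$ is within its tolerance.

**Lemma 5.** *The predictor $f^{(2)}$ is accurate with probability at least $1-\delta_J$, and $f^{(3)}$ is accurate with probability $1-O(d^{-8})$.*

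*Proof.* The $u_i$ are candidates in round $J$. On $\mathcal E_J$, Lemma 3 and bilinearity bound the error of $f^{(2)}$ by $\|c(\bar x)\|_1^2\cdot162\sqrt b\,2^J\le C_1d^4$.

The events $\mathcal E_J,\dots,\mathcal E_{j_0}$ all hold with probability $1-O(d^{-8})$, since $\sqrt b\ge L$. Condition on $\bar x$ and on an outcome of the search for which they hold. Then (4.1) is unbiased for $\mu(\bar x)$. By (3.4), its variance is at most

$$
\frac{k^2}{db}\,\|c(\bar x)\|^4(\Gamma^2b^2+bL)\le9(\Gamma^2+1)db .
$$

By Chebyshev's inequality, each copy has error above $t^{(3)}$ with probability at most $1/16$. The median does so with probability at most $2^{-(8L+1)}\le d^{-8}$. □

### 4.2 Learning the Residual Metric

We split $\mu$ into a part determined by the anchors and a small PSD remainder, in the spirit of Hutch++ [17]. The remainder is learned with a log-determinant penalty. This penalty is used for metric learning in [10] and for online learning of bounded PSD matrices in [9].

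**Lemma 6.** *From $m$ independent copies of any random pair $(x,y)\in\mathbb R^d\times[0,B]$, one can construct $f:\mathbb R^d\to[0,B]$ such that, for every $R\succeq0$,*

$$
\mathbb E(f(x)-y)^2\le9\,\mathbb E(x^TRx-y)^2+\frac{73B^2d}{m+1}.
$$

*Proof.* Given a sample, let $\hat R$ minimize

$$
\tfrac12\sum_i(x_i^TQx_i-y_i)^2-4B^2\log\det Q
$$

over positive definite operators $Q$ on the span of the $x_i$. The objective is strictly convex and diverges at the boundary and at infinity, so $\hat R$ exists and is unique. Put $f(x)=\min\{B,x^T\hat Rx\}$ on the span, and $f(x)=0$ elsewhere.

By exchangeability, it suffices to bound the average leave-one-out loss on $m+1$ examples. For the fit to all of them, put $q_i=x_i^T\hat Rx_i$ and $\varepsilon_i=q_i-y_i$. Stationarity gives

$$
\sum_i\varepsilon_ix_ix_i^T=4B^2\hat R^{-1}. \tag{4.2}
$$

Take the inner product with $\hat R-R$, with $R$ compressed to the span. Writing $\varepsilon_i^*=x_i^TRx_i-y_i$, we get $\sum_i\varepsilon_i(\varepsilon_i-\varepsilon_i^*)\le4B^2d$. Therefore

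$$
\sum_i\varepsilon_i^2\le\sum_i(\varepsilon_i^*)^2+8B^2d. \tag{4.3}
$$

At most $d$ inputs lie outside the span of the others, and each has leave-one-out loss at most $B^2$. We show that every other example has leave-one-out error at most $3|\varepsilon_i|$. Together with (4.3), this proves the lemma.

The claim is immediate if $x_i=0$ or $|\varepsilon_i|>B$. Otherwise let $R'$ be the fit without example $i$, and put $q_l'=x_l^TR'x_l$. Subtract its stationarity condition from (4.2) and take the inner product with $R'-\hat R$. This gives

$$
\varepsilon_i(q_i'-q_i)-\sum_{l\ne i}(q_l'-q_l)^2=4B^2\sum_\lambda(\lambda+\lambda^{-1}-2),
$$

where $\lambda$ runs over the eigenvalues of $\hat R^{-1}R'$. The ratio $q_i'/q_i$ lies between the extreme eigenvalues. By convexity, the sum on the right is at least $(q_i'-q_i)^2/(q_iq_i')$. Hence

$$
|q_i'-q_i|\le\frac{q_iq_i'|\varepsilon_i|}{4B^2}.
$$

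Since $q_i\le2B$ and $|\varepsilon_i|\le B$, the right side is at most $q_i'/2$, so $q_i'\le4B$. The same inequality now gives $|q_i'-q_i|\le2|\varepsilon_i|$. Thus $|q_i'-y_i|\le3|\varepsilon_i|$, and clipping at $B$ can only reduce this error. □

Suppose that round $j_0$ is completed, and let $j_*\le j_0$ be the last completed round. Write $\beta=2^{j_*}$, $Z=Z_{j_*}$ and $\hat a=\hat a_{j_*}$. Call $x$ *covered* if it satisfies the first inequality of (3.4) for this round.

**Lemma 7.** *With $O(d\beta)$ further probes of precision $1/\beta$, one can construct $f^{(4)}$ such that, conditionally on the run of Algorithm 1,*

$$
\mathbb E\big[(f^{(4)}(\bar x)-\mu(\bar x))^2\,\mathbf 1\{\bar x\text{ is covered}\}\big]=O(\beta).
$$

*Proof.* Since $\hat a$ is linear, $\mu(x-Z\hat a(x))=x^TRx$ for some $R\succeq0$. Keep $\hat a$ fixed and measure the anchors again with precision $1/\beta$, obtaining $\tilde g$ and $\tilde G$. Then

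$$
\phi(x):=2\hat a(x)^T\tilde g(x)-\hat a(x)^T\tilde G\hat a(x)=\mu(x)-x^TRx+\zeta(x),
$$

where $\zeta(x)$ is centered and has variance at most $4\beta\|\hat a(x)\|^2+2\beta\|\hat a(x)\|^4$.

Draw $d\beta$ fresh points from $F$. For each such $x$, probe $(x,x)$ and subtract $\phi(x)$. The result is a label $y=x^TRx+\zeta'$, and $\mathbb E\zeta'^2=O(\beta)$ whenever $\|\hat a(x)\|^2\le\Gamma$.

Put $B=2\Gamma\beta$ and $y_+=\max\{y,0\}$. *Keep* the example $(x,y_+)$ if $\|\hat a(x)\|^2\le\Gamma$ and $y\le B$, and otherwise replace it by $(0,0)$. Given $\phi$, the examples are independent and identically distributed. Let $f$ be the output of Lemma 6 and put $f^{(4)}=\phi+f$.

For the analysis, give $\bar x$ a label in the same way. Since $|y_+-x^TRx|\le|\zeta'|$, Lemma 6 and averaging over $\phi$ give

$$
\mathbb E\big[(f(\bar x)-y_+)^2\mathbf 1\{\text{kept}\}\big]=O(\beta)+O(B^2/\beta)=O(\beta).
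$$

If $\bar x$ is covered and kept, then $|f(\bar x)-\bar x^TR\bar x|\le|f(\bar x)-y_+|+|\zeta'|$. If it is covered and not kept, then $\bar x^TR\bar x\le B/2$ and $\zeta'>B/2$, so $|f(\bar x)-\bar x^TR\bar x|\le B\le2|\zeta'|$. The lemma follows, because $f^{(4)}(x)-\mu(x)=f(x)-x^TRx+\zeta(x)$. □

### 4.3 Combining the Predictors

**Algorithm 2.** Run Algorithm 1 and list, in this order, those of the following predictors that can be constructed:

$$
f^{(1)},\ f^{(2)},\ f^{(3)},\ h_{j_0},\ h_{j_0-1},\ \dots,\ h_{j_*},\ f^{(4)} .
$$

Here $h_j$ stands for $x\mapsto h_j(x,x)$ and has tolerance $\Gamma2^j$. The predictor $f^{(4)}$ needs no tolerance.

At each $x$, start with the value $f^{(1)}(x)$ and go down the list. At each step, move the current value toward the next predictor's value as far as possible, but by at most the tolerance of the preceding predictor. Call the result $\psi(x)$. Output a matrix $\hat M\succeq0$ minimizing $\mathbb E_{x\sim F}(x^T\hat Mx-\psi(x))^2$.

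**Lemma 8.** *Algorithm 2 always makes $O(dbL^2)$ probes, of total precision $O(d)$. Under (N), $\mathbb E(\bar x^T\hat M\bar x-\mu(\bar x))^2=O(r)$.*

*Proof.* The resource bounds were given with each construction. The PSD quadratic forms are a convex cone in $L^2(F)$. This cone is closed, because on the span of the support of $F$, the $L^2(F)$ norm of a PSD form bounds a multiple of its trace. Projection onto it does not increase the distance to $\mu$, so it suffices to analyze $\psi$.

*Effect of the tolerances.* Each tolerance is at most half the preceding one. Suppose that an initial segment of the list is accurate, and that its last tolerance is $t$. By induction, the current value at the end of the segment is within $t$ of $\mu(\bar x)$, because each step projects the next prediction onto an interval containing $\mu(\bar x)$. Later moves total at most $2t$, so

$$
|\psi(\bar x)-\mu(\bar x)|\le3t. \tag{4.4}
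$$

For the same reason, if every predictor before $f^{(4)}$ is accurate, the error of $\psi$ is at most that of $f^{(4)}$. In all cases $|\psi-f^{(1)}|\le2t^{(1)}$.

*Failure of a coarse predictor.* If $f^{(1)}$ is inaccurate, the error of $\psi$ is at most three times that of $f^{(1)}$. By Lemma 4, this event contributes at most $9e^{C_0d}/(t^{(1)})^2\le9$ to the mean-square error. By (4.4) and Lemma 5, the events that $f^{(2)}$ or $f^{(3)}$ is the first inaccurate predictor contribute at most

$$
9(t^{(1)})^2\delta_J+9(t^{(2)})^2\,O(d^{-8})=O(1).
$$

It remains to bound the contribution of the event that all three are accurate.

*A leave-one-out argument.* We use the symmetry argument familiar from sample compression. Consider a second run of Algorithm 1, with the same noise, in which $\bar x$ is also a candidate in every round. Call round $j$ *spoiled* if this run starts it and either $\mathcal E_j$ fails or $\bar x$ is appended during it. The two runs coincide before the first spoiled round. By Lemma 3, every $h_j$ with $j\le j_0$ recorded before that round is accurate.

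Through round $j$, the second run and the events $\mathcal E_J,\dots,\mathcal E_j$ treat $\bar x,x_1,\dots,x_{N_j}$ symmetrically, each point carrying its own diagonal noise. Ties have probability zero. On these events, at most $7s^*$ points are appended in round $j$. Hence

$$
\Pr(j\text{ is the first spoiled round})\le\delta_j+7s^*/N_j . \tag{4.5}
$$

There are three cases.

If the first spoiled round has $j\ge j_0$, apply (4.4) with $t=t^{(3)}$. By (4.5), the contribution is

$$
O(db)\sum_{j=j_0}^J\Big(\delta_j+\frac r{dbL}\Big)=O(r).
$$

If it has $j<j_0$, apply (4.4) with $t=\Gamma2^{j+1}$. Since $b^2=O(N)$, the contribution is

$$
\sum_{j<j_0}O(4^j)\Big(\delta_j+\frac r{5^j}+\frac rN\Big)=O(r).
$$

If no round is spoiled, Lemma 3 shows that $2^{j_*}\le s^*$ and that $\bar x$ is covered. All predictors before $f^{(4)}$ are accurate. Applying Lemma 7 on the runs with $2^{j_*}\le s^*$ bounds the contribution by $O(s^*)=O(r)$. □

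### 4.4 The Main Theorem

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any finite pool and test distribution with $\kappa<\infty$, any efforts $(\hat e_i)$, and any integer $1\le\bar r\le d$. Let $W$ be the total precision left after deleting the*

$$
n_0=\big\lceil C\,d\,(\bar r+\log^2d)\log^2d\big\rceil
$$

*most precise workers, and suppose that $W>0$. Then there is a sequential mechanism such that:*

1. *the efforts $(\hat e_i)$ form an individually rational UDSE;*
2. *every worker has expected utility zero at this equilibrium;*
3. *for every $M^*\succeq0$ with $r_W(M^*)\le\bar r$, the objective (2.1) is at most*

$$
C\,\frac{\kappa\,d\,r_W(M^*)}{W}+\alpha\sum_i\hat e_i .
$$

*In particular, part 3 covers all metrics of rank at most $\bar r$, and all metrics if $\bar r=d$.*

*Proof.* The case $\kappa=0$ is trivial. Otherwise take $\nu$ attaining $\kappa$ in Definition 2. Let $C_2d$, with $C_2\ge1$, bound the total precision in Lemma 8, and put $\rho^2=W/(4C_2d)$.

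Run Algorithm 2 for the metric $\rho M^*$ and the distribution $\nu/\kappa$, and divide its output by $\rho$. Since $\rho\le\sqrt{W/d}$, condition (N) holds with $r=r_W(M^*)$.

A probe of $\rho M^*$ with precision $w$ is $\rho$ times a probe of $M^*$ with precision $\rho^2w$. The total precision needed is thus at most $W/4$, and Lemma 1 implements all probes if $C$ is large enough. By Lemma 8 and Definition 2, the mean-square error under $F$ is $O(\kappa r/\rho^2)=O(\kappa dr/W)$.

Pay the workers by (3.1). Theorem 1 gives parts 1 and 2, and bounds the expected total payment by $\sum_i\hat e_i$. □

Suppose that all workers have variance $\sigma^2$, and take the largest $\bar r\le d$ with $n\ge2n_0$. Then $W\ge n/(2\sigma^2)$. One mechanism therefore has error $O(\kappa\sigma^2dr/n)$ simultaneously for all ranks $1\le r\le\bar r$. By (2.3), this is at most $O(r/d)$ times the error term of (2.2), for every assignment. On the regular simplex, the bound falls from order $\sigma^2d^4/n$ or more to order $\sigma^2dr/n$.

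As in [1], the bound can be used to choose the efforts. For $\sigma_i(e)=e^{-1/2}$ and $n\ge2n_0$, a suitable common effort gives objective $O(\sqrt{\alpha\kappa d\bar r})$ for all metrics of rank at most $\bar r$. For every common effort, (2.2) is at least $4\sqrt{\alpha\kappa D}$.

The mechanism uses polynomially many steps of linear algebra and three convex programs, which we take to be solved exactly. They compute $\nu$, the fit in Lemma 6, and the final projection.

## 5 Lower Bounds

Put $D_r=dr-r(r-1)/2$, so that $D_r\ge dr/2$.

**Theorem 3.** *Let $T$ consist of $d+1$ affinely independent points. Fix the workers' efforts, and let $W_{\rm all}$ be their total precision.*

*(a) For each $1\le r\le d$, there is a distribution $F$ on $X$ under which every sequential mechanism has worst-case mean-square error at least $D_r/W_{\rm all}$ over metrics of rank $r$. If $n<D_r$, the worst-case error is infinite.*

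*(b) Let $F$ be uniform on all $D$ pairs, and let $n<D$. Every mechanism that assigns all pairs before seeing any label has infinite worst-case error over metrics of rank one, even if it is randomized.*

*Proof.* After a change of coordinates, $z_0=0$ and $z_1,\dots,z_d$ are the standard basis vectors.

(a) Let $\mathcal P$ be the set of the $D_r$ pairs containing at least one of $z_1,\dots,z_r$, and let $F$ be uniform on $\mathcal P$. For $\theta\in[-\tau,\tau]^{\mathcal P}$, there are a unique symmetric $r\times r$ matrix $Y$ and a unique $r\times(d-r)$ matrix $\Theta$ such that the quadratic form of $\left(\begin{smallmatrix}Y&\Theta\\\Theta^T&0\end{smallmatrix}\right)$ equals $\theta_e$ on each $e\in\mathcal P$. For large $\Lambda$, the matrix

$$
M_\theta=\begin{pmatrix}\Lambda I+Y&\Theta\\\Theta^T&\Theta^T(\Lambda I+Y)^{-1}\Theta\end{pmatrix}
$$

is PSD of rank $r$. Under it, the squared distance of a pair $e$ is a known constant, plus $\theta_e$ if $e\in\mathcal P$, plus a remainder that tends to zero uniformly as $\Lambda\to\infty$.

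Drop this remainder. There are finitely many workers, all of positive variance, so the law of the labels changes by $o(1)$ in total variation, uniformly over $\theta$ and over mechanisms. Clipping the estimates of $\theta_e$ to $[-\tau,\tau]$ makes the loss bounded. It therefore suffices to prove the bounds in the model without the remainder.

Give the $\theta_e$ independent priors with density $\tau^{-1}\cos^2(\pi t/2\tau)$, whose Fisher information is $\pi^2/\tau^2$. Let $W_e$ be the expected precision spent on $e$. This is the prior average of the Fisher information of the labels about $\theta_e$. By the van Trees inequality [12], every estimate of $\theta_e$ has Bayes mean-square error at least $1/(W_e+\pi^2/\tau^2)$. Since $\sum_eW_e\le W_{\rm all}$, averaging over $e$, applying Jensen's inequality and letting $\tau\to\infty$ gives $D_r/W_{\rm all}$.

If $n<D_r$, every run leaves some pair of $\mathcal P$ unqueried. The posterior of that coordinate is its prior. The Bayes error is then at least a constant times $\tau^2/D_r$, which is unbounded.

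(b) Some pair $\{z,z'\}$ is unassigned with positive probability. Consider the two affine maps to $\mathbb R$ that send $z$ to $t$, send $z'$ to $t$ or to $-t$, and send all other points to $0$. They induce rank-one metrics whose squared distances agree on all other pairs and differ by $4t^2$ on $\{z,z'\}$. When this pair is unassigned, the labels have the same law under both metrics. Let $t\to\infty$. □

In these examples $\kappa\le1$. The error term of Theorem 2 is therefore optimal up to a constant, in the worst case over pools and test distributions on their pairs, whenever $W\ge W_{\rm all}/2$. The required number of workers is optimal up to a polylogarithmic factor.

## 6 Conclusion

With sequential assignment, a metric of rank $r$ can be learned at the rate given by its order $dr$ parameters, while effort is still bought at cost in dominant strategies. The guarantee holds for every finite pool and does not depend on the scale of the metric.

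### 6.1 Future Directions

We have not optimized the constants, which are large. When the effective rank is of order $d$, our mechanism needs order $d^2\log^2d$ workers, so (2.2) still covers some smaller crowds that Theorem 2 does not. It would be interesting to remove the logarithms from $n_0$, to determine how few stages suffice, and to find the optimal error for each individual pool.

## Bibliography

[1] H. Aboutalebi. *Mechanism Design for Distance Metric Learning*. Thesis, McGill University, 2017.

[2] A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. In *FOCS*, 2020.

[3] A. Bhargava, R. Ganti, and R. Nowak. Active positive semidefinite matrix completion: Algorithms, theory and applications. In *AISTATS*, 2017.

[4] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023. arXiv:2310.00175.

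[5] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014.

[6] T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 43(1), 2015.

[7] Y. Cai, C. Daskalakis, and C. Papadimitriou. Optimum statistical estimation with strategic data sources. In *COLT*, 2015.

[8] Y. Chen, Y. Chi, and A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory*, 61(7), 2015.

[9] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[10] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

[11] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

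[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[13] N. J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*. Oxford University Press, 1990.

[14] K. Jang, C. Zhang, and K.-S. Jun. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. arXiv:2402.11156, 2024.

[15] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5), 2011.

[16] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NIPS*, 2013.

[17] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

[18] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In *FOCS*, 2017.

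[19] A. Rudi, D. Calandriello, L. Carratino, and L. Rosasco. On fast leverage score sampling and optimal learning. In *NeurIPS*, 2018.

[20] E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell. Distance metric learning with application to clustering with side-information. In *NIPS*, 2002.

[21] A. Xu, A. D. McRae, J. Wang, M. A. Davenport, and A. Pananjady. Perceptual adjustment queries and an inverted measurement paradigm for low-rank metric learning. arXiv:2309.04626, 2023.
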